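# Essential Patterns for General Cost Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal cost partitioning over all projections to at most $k$ variables is expensive, so it pays to discard patterns in advance. For general cost functions, Pommerening et al. (2021a) discard patterns that are disconnected in the causal graph or contain an irrelevant variable. They conjecture that no stricter test based on the causal graph is safe. We disprove this with a stricter test that is safe for every task. We then give the exact criterion for the setting where dead operators are excluded separately, which includes all tasks in which every operator occurs in a plan. Call a pattern *essential* if it passes the earlier test and each of its non-goal variables has a precondition edge inside the pattern. In this setting and for $k\ge2$, a pattern collection reaches the value of all projections to at most $k$ variables on every task with a given causal graph if and only if it covers all essential patterns of size at most $k$.

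## Introduction

Optimal classical planners rely on admissible heuristics. A common source of them are projections of the task to small sets of variables, called patterns (Culberson and Schaeffer 1998; Edelkamp 2001). Cost partitioning adds up many such estimates admissibly, and a linear program (LP) finds the best partition (Katz and Domshlak 2010). The result can be stronger if the partitioned costs may be negative, which is known as general cost partitioning (Pommerening et al. 2015).

The number of patterns grows quickly with their size, which raises the question of which ones are needed. For non-negative costs, Pommerening, Röger, and Helmert (2013) showed that the *interesting* patterns suffice, and this filter remains in use (e.g., Barral et al. 2026). It is unsafe for general costs. In their work on Dantzig-Wolfe decomposition, where each pattern contributes a pricing problem, Pommerening et al. (2021a) proved a redundancy theorem for the general case: disconnected patterns and patterns with an irrelevant variable can be replaced by smaller ones. They conjectured that every stricter test based on the patterns and the causal graph loses useful patterns. We know of no later improvement of the theorem and no work on the conjecture.

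We strengthen the theorem and prove a converse. The new concept is a *loose* variable, a non-goal variable with no precondition edge inside the pattern.

- A loose variable can be split off from its pattern. The only information lost is that some operators are dead (Theorem 1).
- If a pattern has at least two loose variables and no variable is a successor of all of them, nothing is lost. This holds for all tasks and disproves the conjecture (Corollary 1).
- Every connected pattern without irrelevant or loose variables is needed. For each causal graph and each such pattern $P$, there is a task without dead operators where $P$ and the patterns of size at most two give the perfect value, while all patterns not containing $P$ together do not (Theorem 2).

Together, these results characterize the collections that can replace all patterns of size at most $k\ge2$ when dead operators are excluded separately (Theorem 3). The Dantzig-Wolfe method already treats dead operators this way, by fixing their counts to zero.

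Our results have a limitation. Some patterns with loose variables can reveal additional dead operators. They need a reachability analysis, though no pricing problem, and we do not determine exactly which of them do.

We begin with notation and the known results. We then treat loose variables, construct the tasks for the converse, and combine both parts.

## Background

### Planning

A planning task has a finite set $V$ of finite-domain variables, an initial state, a goal (a partial assignment) and finitely many operators $\langle \mathit{pre}\mid \mathit{eff}\rangle$ with non-negative costs. Preconditions and effects are partial assignments, and effects are non-empty. We write $h^*$ for the cost of an optimal plan.

The *projection* to a pattern $P\subseteq V$ deletes all other variables from the initial state, the goal and the operators. Operators keep their identity. A state of the projection is *alive* if it lies on one of its plans. An operator is *dead in $P$* if it occurs in no such plan. $\mathrm{Sys}_k$ is the collection of all patterns with at most $k$ variables.

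### Cost Partitioning and Operator Counts

For an operator or operator sequence $\sigma$, the vector $\#\sigma$ records how often each operator occurs in it. Let $F_P$ be the set of finite sums

$$y=\sum_\pi\lambda_\pi\,\#\pi+\sum_\sigma\mu_\sigma\,\#\sigma,\qquad \lambda_\pi,\mu_\sigma>0,\quad\sum_\pi\lambda_\pi=1,\tag{1}$$

where the $\pi$ are plans of the projection to $P$ and the $\sigma$ are closed walks through its alive states. We call (1) a *decomposition* of $y$ in $P$. By flow decomposition, $F_P$ is the polyhedron of operator counts that have a consistent flow in the alive part of the projection.

For a pattern collection $C$ and an operator set $Z$, define

$$h(C,Z)=\min\{\mathit{cost}^\top y \;:\; y\ge0,\ y\in F_P\text{ for }P\in C,\ y(o)=0\text{ for }o\in Z\},$$

with $\min\emptyset=\infty$. By LP duality, $h(C):=h(C,\emptyset)$ is the value of an optimal general cost partition over $C$ in the initial state (Pommerening et al. 2015; 2021a). Any state can serve as the initial state.

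We have $h(C)\le h^*$. Vectors in $F_P$ vanish on operators that are dead in $P$. Since walks project to walks, $Q\subseteq P$ implies $F_P\subseteq F_Q$.

**Lemma 1.** *Let $h_M(C)$ be the value of $h(C)$ when all operators in $Z$ get cost $M$. Then $h_M(C)\le h(C,Z)$, and for each real $B\le h(C,Z)$ we have $h_M(C)\ge B$ for all large $M$.*

*Proof.* The first claim is immediate. The feasible region for $h_M(C)$ is a polyhedron in the non-negative orthant that does not depend on $M$. If it is non-empty, the minimum is attained at one of its finitely many vertices. Vertices that vanish on $Z$ cost at least $h(C,Z)$, and the cost of the others grows without bound. ∎

### Redundant Patterns

The *causal graph* has the variables as nodes, and we regard the set of goal variables as part of it. For $v\ne w$, it has a *precondition edge* $v\to w$ if some operator has a precondition on $v$ and an effect on $w$. We then call $w$ a *successor* of $v$ and $v$ a *predecessor* of $w$. It has an undirected *effect edge* between $v$ and $w$ if some operator has effects on both.

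A variable is *relevant* if a possibly empty path of precondition edges leads from it to a goal variable. A pattern is *connected* if its induced subgraph, with both kinds of edges, is weakly connected. It is *interesting* if it is non-empty and connected and each of its variables has such a path inside the pattern.

**Proposition 1** (Pommerening et al. 2021a; 2021b). *The value $h(C)$ does not change if a disconnected pattern in $C$ is replaced by its components, or if a pattern $P\in C$ with an irrelevant variable $v$ is replaced by $P\setminus\{v\}$.*

By Lemma 1, the same holds for $h(C,Z)$ with any $Z$.

## Splitting Off Loose Variables

**Definition 1.** *A variable $v\in P$ is* loose *in $P$ if it is not a goal variable and has neither a predecessor nor a successor in $P$. A non-empty pattern is* essential *if it is connected, all its variables are relevant, and none of them is loose in it.*

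A loose variable may have effect edges into the pattern, so Proposition 1 need not apply. However, the operators behind these edges have no precondition in the pattern, and this lets us merge flows.

**Theorem 1.** *Let $v$ be loose in $P$ and $Q=P\setminus\{v\}$. Then $F_P$ consists exactly of the vectors in $F_Q\cap F_{\{v\}}$ that vanish on all operators dead in $P$.*

*Proof.* Vectors in $F_P$ have these properties. For the converse, let $y$ have them. Because $v$ is loose, the operators that mention $v$ fall into three classes.

- A *local* operator has a precondition and an effect on $v$. It does not mention $Q$.
- A *setter* has an effect but no precondition on $v$. It has no precondition on $Q$.
- A *test* has a precondition but no effect on $v$. It has no effect on $Q$.

Local operators and tests are self-loops in the projection to $Q$. After deleting them, a walk of that projection is applicable in the projection to $P$ for any value of $v$.

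Tests are self-loops in all three projections. A test with positive count is not dead in $P$, so it labels a self-loop at an alive state there. We can therefore delete all tests from the decompositions and add their counts back at the end.

Take a decomposition of $y$ in $\{v\}$, delete the operators without an effect on $v$, and cut each walk before every setter. Closed walks are read cyclically. This leaves three kinds of weighted objects:

- *initial pieces*, which are sequences of local operators that start at the initial value and have total weight 1;
- for each setter $o$, *$o$-pieces*, which consist of $o$ followed by local operators and have total weight $y(o)$;
- closed walks of local operators.

Now take a decomposition of $y$ in $Q$ and delete the local operators. Replace each occurrence of a setter $o$ by a random $o$-piece, chosen with probability proportional to its weight. Put a random initial piece in front of each plan. Then split the weight of each walk among its finitely many outcomes according to their probabilities. The occurrences of $o$ have total weight $y(o)$, so each piece is used with exactly its own weight.

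Plans become plans of the projection to $P$, since $v$ has no goal. Consider a sequence $\sigma$ obtained from a closed walk at an alive state $s$ of the projection to $Q$. By the observation on deleted self-loops, some state $(s,d)$ is reachable in the projection to $P$, and every state $(s,d')$ can reach the goal. The sequence $\sigma$ leads from $(s,d)$ to some $(s,d')$. Either $\sigma$ does not change $v$, or its last piece determines $d'$. In both cases $\sigma$ is a closed walk at the alive state $(s,d')$.

Finally, consider a non-empty closed walk of local operators. Its first operator has positive count, so it is applicable in an alive state of the projection to $P$. The walk is a closed walk at that state as well. Adding these walks completes a decomposition of $y$ in $P$. ∎

Sometimes the causal graph also rules out new dead operators.

**Corollary 1.** *Let $U$ be the set of loose variables of $P$. If $|U|\ge2$ and no variable is a successor of all variables in $U$, then*

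$$F_P=\bigcap_{v\in U}F_{P\setminus\{v\}}.$$

*Hence in every task and every collection, $P$ can be replaced by these smaller patterns without changing the heuristic value.*

*Proof.* Let $y$ lie in the intersection. As $|U|\ge2$, we also have $y\in F_{\{v\}}$ for all $v\in U$. By Theorem 1, it remains to show $y(o)=0$ for each operator $o$ that is dead in $P$.

Let $o$ have an effect on $w$, and suppose it has preconditions on all of $U$. If $w\notin U$, then $w$ is a common successor of $U$. If $w\in U$, then $w$ has a predecessor in $P$. Both are impossible, so $o$ has no precondition on some $v\in U$.

Deleting local operators and tests from a plan for $P\setminus\{v\}$ gives a plan for $P$ and keeps all occurrences of $o$. Thus $o$ is dead in $P\setminus\{v\}$, and $y(o)=0$. ∎

For example, take non-goal variables $v_1,\dots,v_n$ with effect edges between all pairs, and goal variables $g_1,\dots,g_n$ with edges $v_i\to g_i$. Proposition 1 keeps all $n(n+1)/2$ adjacent pairs. Corollary 1 removes every pair $\{v_i,v_j\}$ and leaves $n$. Already $n=2$ disproves the conjecture of Pommerening et al. (2021a).

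## Essential Patterns Are Needed

We now show that no essential pattern can be removed, even if arbitrarily large patterns that do not contain it are offered in exchange.

**Theorem 2.** *Let $P$ be essential in a causal graph $G$. There is a task with causal graph $G$ and a strongly connected state space in which*

$$h(\{Q\subseteq V: P\not\subseteq Q\})\;<\;h^*\;=\;h(\{P\}\cup\mathrm{Sys}_2).$$

*If $P$ is interesting, the task also satisfies $h(\{P\})=h^*$.*

The idea is that one variable $u\in P$ must receive a special value $\star$. This value can travel through $P$ to $u$ at no extra cost, but creating it costs 1. A projection that ignores a variable of $P$ can create it for free. The difficulty is that different projections use different routes, while cost partitioning requires all of them to agree on one operator count.

### The Structure of the Pattern

For each relevant non-goal variable $v$, let its *parent* $\mathit{par}(v)$ be the next variable on a shortest path of precondition edges to a goal variable. This defines a forest whose top nodes are the goal variables.

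We choose a variable $u$ and a set $K\subseteq P$. If $P$ contains a goal variable (**Case A**), let $u$ be one and let $K=P$.

Otherwise, every variable of $P$ has a precondition edge inside $P$. Ignoring directions, extend a maximal forest of such edges to a spanning tree of $P$. Each variable is incident to a precondition edge of this tree. Let $t$ be a leaf, $u$ its neighbor in the tree, and $K=P\setminus\{t\}$. Either $u\to t$ (**Case B**), or else $t\to u$ (**Case C**).

In all cases, $K$ is connected and every non-goal variable in $K\setminus\{u\}$ has a precondition edge inside $K$.

**Roots and groups.** Consider the digraph of precondition edges on $K$. The *roots* are $u$ and one variable from each sink strongly connected component that does not contain $u$. We pick a goal variable if the component has one. Otherwise we pick a variable whose parent is outside $K$. It exists because following parents must leave the component, and hence $K$.

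For a non-root $v\in K$, let $\mathit{next}(v)$ be the next variable on a shortest path in this digraph to a root. A *group* consists of a root and all variables that $\mathit{next}$ leads to it. The choice of roots implies:

> **(R)** If $s\ne u$ is a root, then its successors in $K$ are non-roots in its own group.

As $K$ is connected, we can number the groups $1,\dots,m$, with roots $s_1,\dots,s_m=u$, so that each group $i<m$ has a variable $q_i$ adjacent to a variable $p_i$ in a later group. If $u\to s_i$, we choose $q_i=s_i$ and $p_i=u$. Let $z_i=p_i$ if $p_i\to q_i$, and $z_i=q_i$ otherwise. Group $i<m$ has

- *type I* if $z_i\ne s_i$,
- *type II* if $z_i=s_i$ is a goal variable,
- *type III* if $z_i=s_i$ is not a goal variable.

For types II and III, (R) shows that $s_i$ and $p_i$ are joined by an effect edge.

A root $s_i$ of type III has its parent outside $K$. It has a precondition edge inside $K$ and lies in a sink component, so it has a predecessor in $K$. This predecessor is not a root, by (R) and the rule for $u\to s_i$.

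### The Task

Every variable has the values $0$ and $\star$ and those introduced below. All introduced values are distinct unless we identify them. We first define the *cheap* operators. They cost 0 unless a cost is stated.

**Spreading.** Each non-root $v\in K$ has the operator $\langle v=\star\mid \mathit{next}(v):=\star\rangle$. In Case C we add $\langle t=\star\mid u:=\star\rangle$. There is also an operator $b=\langle\,\mid u:=\star\rangle$ of cost 1.

**Line gates.** Let $x_0\to\dots\to x_\ell\to s$ be a simple path with $\ell\ge0$, and write $x=x_\ell$. A *line gate* on this path has its own values $\alpha,\beta,\delta,a_1,a_2,e,e',f_0$ and the following operators.

| Name | Operator | Cost |
|---|---|---|
| prepare | $\langle\,\mid x_0:=\alpha\rangle$ and $\langle x_{j-1}=\alpha\mid x_j:=\alpha\rangle$ for $1\le j\le\ell$ | 0 |
| trigger | $\langle\,\mid x_0:=\beta\rangle$ | 1 |
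| relay | $\langle x_{j-1}=\beta,\,x_j=\alpha\mid x_j:=\beta\rangle$ for $1\le j\le\ell$ | 0 |
| $\mathit{arm}_1$ | $\langle s=\star,\,x=\alpha\mid s:=a_1\rangle$ | 0 |
| $\mathit{fire}_1$ | $\langle s=a_1,\,x=\beta\mid s:=e\rangle$ | 0 |
| $\mathit{arm}_2$ | $\langle s=e,\,x=\alpha\mid s:=a_2\rangle$ | 0 |
| $\mathit{fire}_2$ | $\langle s=a_2,\,x=\beta\mid s:=f_0\rangle$ | 0 |
| $\mathit{pay}_1$ | $\langle\,\mid s:=e'\rangle$ | 1 |
| $\mathit{pay}_2$ | $\langle s=e'\mid s:=f_0\rangle$ | 1 |
| *buy* | $\langle\,\mid x:=\delta\rangle$ | 1 |
| *start* | $\langle x=\delta\mid s:=\star\rangle$ | 0 |
| *up* | $\langle s=e',\,x=\delta\mid s:=e\rangle$ | 0 |
| *down* | $\langle s=e\mid s:=e'\rangle$ | 0 |

The variable $s$ can reach $f_0$ at cost 2 by paying twice. If it holds $\star$, it can use the trigger twice instead.

**Groups.** Each group $i<m$ gets an operator $c_i$ that serves to pass $\star$ on to $p_i$.

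- *Type I.* Put a line gate on the path that starts at $z_i$, moves to $q_i$ if $z_i=p_i$, and follows $\mathit{next}$ to $s_i$. Its trigger is $c_i$. If a precondition edge joins $p_i$ and $q_i$ in either direction, add the *handover* operator $\langle z_i=\beta\mid p_i:=\star\rangle$. Otherwise add $p_i:=\star$ to the effect of $c_i$.
- *Type II.* Add $c_i=\langle\,\mid s_i:=0,\,p_i:=\star\rangle$.
- *Type III.* Choose a predecessor $x\in K$ of $s_i$ and put a line gate on $x\to s_i$. Add a *direct gate*, which introduces values $\psi,f_1,f_2$ and reads the value $\beta$ of this line gate. Its trigger is $c_i=\langle\,\mid s_i:=\psi,\,p_i:=\star\rangle$, of cost 1. For $j=1,2$ it has $\mathit{fire}_j=\langle s_i=\psi,\,x=\beta\mid s_i:=f_j\rangle$, of cost 0, and $\mathit{pay}_j=\langle\,\mid s_i:=f_j\rangle$, of cost 1.

Let $n$ be the total number of gates.

**Chains.** Chains force all gates to be completed. Each relevant variable $v$ gets a sequence of values, with one operator (a *step*) from each value to the next. A step requires the current value of $v$, changes only $v$, and has at most one further precondition, its *side condition*. The steps of $v$ are, in this order:

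1. For each type III root $s_i$ with parent $v$, by increasing $i$, three steps with side conditions $s_i=f_0$, $s_i=f_1$ and $s_i=f_2$. This only concerns variables $v\notin K$.
2. The *demand steps*. In Case B, $t$ has one, with side condition $u=\star$. In Case C, $t$ has one without side condition, say from $\kappa$ to $\kappa'$, and $u$ has two, with side conditions $t=\kappa$ and $t=\kappa'$.
3. For each $w$ with parent $v$, two steps. The first requires $w$ to have its penultimate chain value, and the second its last.
4. A final step without side condition.

For a type I root, the first chain value is the value $f_0$ of its gate. Every other $v\in K$ has an *entry* operator that assigns its first chain value. It has the precondition $v=\star$ if $v$ is a type II root, or if $v=u$ in Case A or C. Otherwise it has no precondition.

Initially, type II roots have the value $\star$, relevant variables outside $K$ have their first chain value, and all other variables have the value $0$. The goal requires each goal variable to have its last chain value.

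**Expensive operators.** We add $\langle\,\mid v:=d\rangle$ for every variable $v$ and value $d$. We also add $\langle v=0\mid w:=0\rangle$ for every precondition edge $v\to w$ of $G$, and $\langle\,\mid v:=0,\,w:=0\rangle$ for every effect edge of $G$ between $v$ and $w$. These operators form the set $E$ and have a cost $M$ that we fix later.

Cheap operators only induce edges of $G$, so the causal graph is exactly $G$. The state space is strongly connected, so all states of all projections are alive.

### The Lower Bound

**Lemma 2.** *Consider a plan or closed walk of a projection containing $v$, and a set $S$ of non-initial values of $v$.*

*(a) The variable $v$ leaves $S$ at most as often as it enters $S$.*

*(b) Let $x$ be another variable of the projection, with values $\alpha\ne\beta$. Suppose that $v$ enters $S$ only by operators that require $x=\alpha$ and have no effect on $x$. Then $v$ leaves $S$ by an operator requiring $x=\beta$ at most as often as $\beta$ is assigned to $x$.*

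*Proof.* Read closed walks cyclically. Each exit ends a maximal stretch of states with $v\in S$, and this stretch begins with an entry. Different exits end disjoint stretches. In (b), $x$ changes from $\alpha$ to $\beta$ during each stretch in question. ∎

By (1), these inequalities carry over to vectors in $F_Q$ that vanish on $E$, provided $Q$ contains the variables involved.

**Lemma 3.** *We have $h(\{P\}\cup\mathrm{Sys}_2,E)\ge2n+1$. If $P$ is interesting, then $h(\{P\},E)\ge2n+1$.*

*Proof.* Let $y$ be feasible. Its decompositions only use cheap operators.

*Claim 1: Every step has count at least 1.* By Lemma 2(a), counts do not increase along a chain, so it suffices to consider final steps. For a goal variable $g$, the final step occurs in every plan of the projection to $\{g\}$. Now let the claim hold for $v=\mathit{par}(w)$. Apply Lemma 2(b) in $\{v,w\}$, where $S$ consists of the value between the two steps of $v$ for $w$ in item 3. It shows that the final step of $w$ has at least the count of the second of these steps.

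We will also use the following consequence. A variable outside $K$ is changed only by its steps. In a projection containing it, each of its steps therefore occurs on no closed walk and at most once per plan. By Claim 1, the step occurs in *every* plan of a decomposition of $y$.

*Claim 2: Every gate satisfies $y(\mathit{pay}_j)+y(\mathit{fire}_j)\ge1$ for $j=1,2$.* For a type I root, the operators assigning $f_0$ have total count at least 1 by Claim 1 and Lemma 2(a). For a type III root $s$, every plan of a decomposition in $\{s,\mathit{par}(s)\}$ contains the three steps of item 1, so it assigns each of $f_0,f_1,f_2$ to $s$. This proves the claim for direct gates, and for line gates with $j=2$.

In a line gate, $\mathit{pay}_2$ and $\mathit{fire}_2$ leave the set $\{e,e',a_2\}$, which only $\mathit{pay}_1$ and $\mathit{fire}_1$ can enter. Lemma 2(a) gives the case $j=1$.

From now on, fix a decomposition of $y$ in $P$.

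*Claim 3: Each of its plans assigns $\star$ to $u$.* In Case A, the goal for $u$ requires its entry operator. In Case B, each plan contains the demand step of $t$. In Case C, Lemma 2(b) shows that on each walk, the second demand step of $u$ occurs at most as often as the demand step of $t$. So it occurs on no closed walk and at most once per plan. By Claim 1 it occurs in every plan, after the entry operator of $u$. In all cases, each plan contains an operator that requires $u=\star$, while $u$ starts at $0$.

Define the *excess* of a walk as the number of occurrences of $b$, of *buy* operators and of triggers, minus the number of occurrences of *fire* operators. In every gate, $\mathit{fire}_1$ and $\mathit{fire}_2$ together occur at most as often as the trigger. For direct gates, this is Lemma 2(a) with $S=\{\psi\}$. For line gates, apply Lemma 2(b) to $s$ with $S=\{a_1,a_2\}$, and then to $x_\ell,\dots,x_1$ with $S=\{\alpha\}$. So each gate contributes a non-negative amount to the excess of each walk.

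*Claim 4: Each plan of the decomposition has excess at least 1.* We may assume that the plan uses neither $b$ nor a *buy* operator. Then no variable ever holds a value $\delta$. Also, $t$ never holds $\star$.

Non-roots start at $0$. Hence the first assignment of $\star$ to a variable of a given group must be made by some $c_j$ or its handover, where $j$ is an earlier group. A handover can only occur after its $c_j$. By Claim 3, some $c_i$ occurs. Take the smallest such $i$. Then $\star$ is never assigned to a variable of group $i$.

- Type II is impossible, since after $c_i$ the goal variable $s_i$ could not enter its chain.
- For type I, $s_i$ never holds $\star$, $a_1$, $e$ or $a_2$. So the gate is triggered but never fires.
- For type III, the line gate never fires for the same reason. If it is triggered, we are done. Otherwise $x$ never holds $\beta$, so the direct gate is triggered but never fires.

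This proves Claim 4. The cost of $y$ is the weighted sum of the excesses plus the counts of all *pay* and *fire* operators. By Claims 2 and 4, it is at least $1+2n$.

If $P$ is interesting, we are in Case A and all roots are goal variables. There is then no group of type III, and Claim 1 is only needed for goal variables in $P$. So the argument only uses $y\in F_P$. ∎

### The Upper Bound

**Lemma 4.** *For every $M\ge0$, the task has a plan of cost $2n+1$, and some vector of smaller cost lies in $F_{V\setminus\{r\}}$ for all $r\in P$.*

*Proof.* We first describe ways to complete a gate. We then build one flow for each $r$, and finally make their counts agree.

*Modes.* *Pulse $j$* of a line gate applies the prepare operators in order, $\mathit{arm}_j$, the trigger, the relays in order, $\mathit{fire}_j$, and the handover if there is one. A line gate can be played in four modes:

- 00: $\mathit{pay}_1$, $\mathit{pay}_2$.
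- 11: pulse 1, pulse 2.
- 10: pulse 1, *down*, $\mathit{pay}_2$.
- 01: $\mathit{pay}_1$, *buy*, *up*, pulse 2.

Modes 00 and 01 are always applicable. Modes 11 and 10 are applicable if $s=\star$.

A direct gate is played after its line gate, in two rounds. Round $j$ applies $\mathit{pay}_j$ if digit $j$ of the mode is 0, and the trigger followed by $\mathit{fire}_j$ otherwise. All its modes are applicable if the line gate was not played in mode 00. In that case $x=\beta$ holds and persists, because $x\to s_i$ and $z_i=s_i$ imply $p_i\ne x$.

If the gates of group $i$ are played and none of them uses mode 00, then $p_i=\star$ afterwards. Let $m_{00},m_{01},m_{10},m_{11}$ be the count vectors of the modes of a gate, not counting *buy*. Each has cost 2, and

$$m_{11}-m_{00}=(m_{11}-m_{10})+(m_{11}-m_{01})+(\#\mathit{up}+\#\mathit{down}),\tag{2}$$

where the last term is absent for direct gates.

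*Sequences.* To *spread from* a variable holding $\star$ means to copy $\star$ along $\mathit{next}$ to its root. The *route* of $r\in K$ starts with the group of $r$ and moves from each group $i<m$ to the group of $p_i$. Define a sequence $\rho_r$ in four phases.

1. For the type II groups $i$ on the route, in decreasing order, apply $c_i$ and spread from $p_i$.
2. Set $r$ to $\star$ without using an operator, and spread from $r$.
3. Go through all groups $i$ of type I or III in increasing order. If $i$ is on the route, play its gates in mode 11 and spread from $p_i$. Otherwise play them in mode 00. Whenever a type III root reaches $f_0$, $f_1$ or $f_2$, apply the matching step of its parent.
4. In Case B, apply the demand step. Apply all entry operators. In Case C, apply the demand steps in the order $u,t,u$. Then complete the chains recursively, starting from the goal variables. To bring $v$ to its penultimate value, handle each child $w$ in turn: bring $w$ to its penultimate value, and apply one step each of $v$, $w$ and $v$. End with the final steps of the goal variables.

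We check that all preconditions hold. Each root on the route receives $\star$, either in phase 2 or from the preceding group on the route. A type II root $s_i$ receives it after $c_i$. A root of type I or III receives it before its turn in phase 3.

No other group interferes. Groups off the route change no variable of $K$ except their own root. By (R), a root other than $u$ is not on the path of another group's line gate. The root $u$ is on such a path only if $u=p_i$, and such a group $i$ is either off the route or directly precedes group $m$ on it.

So after phase 3, $u$ and all type II roots hold $\star$, and all type I roots hold $f_0$. Phase 4 is therefore applicable and reaches the goal. Every step and entry operator is used exactly once.

*Reference plans.* Let $\pi_0$ be $\rho_u$ with the assignment in phase 2 made by $b$.

For each gate, say in group $i$, we define three more plans. Take $\rho_{s_i}$, omit phase 2, and play this gate in mode 11, 10 or 01. Unless the line gate of group $i$ is played in mode 01, insert its operators *buy* and *start* directly before it.

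These plans and $\pi_0$ are the *reference plans*. Each contains exactly one occurrence of $b$ or a *buy* operator, so each costs $2n+1$.

Spreading operators, *start* operators and the operators $c_i$ of type II have no precondition on a variable they assign. Each of them therefore labels a self-loop in the state space. In each line gate, *up* followed by *down* is a closed walk. Let $W$ be the set of all these closed walks. They have cost 0.

Let $L$ be the linear span of the count vectors of $W$ and the differences between count vectors of reference plans. Comparing the three plans of a gate gives $m_{11}-m_{10}\in L$ and $m_{11}-m_{01}\in L$. By (2), $m_{11}-m_{00}\in L$ for every gate.

*One flow for each variable.* We claim that for each $r\in P$ there is a vector $y_r\in F_{V\setminus\{r\}}$ with

$$y_r+\#b-\#\pi_0\in L.\tag{3}$$

For $r\in K$, the operators of $\rho_r$ form a plan of the projection to $V\setminus\{r\}$. Let $y_r$ be their count vector. The left side of (3) is the sum of $m_{11}-m_{00}$ over the gates on the route, plus count vectors of $W$.

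For $r=t$ in Case C, replace $b$ in $\pi_0$ by the spreading operator $\langle t=\star\mid u:=\star\rangle$. This gives a plan of the projection to $V\setminus\{t\}$ whose count vector satisfies (3).

For $r=t$ in Case B, deleting $b$ and the demand step from $\pi_0$ gives a plan of that projection. The demand step is a self-loop there, so we can take $y_t=\#\pi_0-\#b$.

*A common count.* Let $\bar y$ be the average count vector of the reference plans plus the sum of the count vectors of $W$. It has cost $2n+1$. All weights in this decomposition are positive, so for each $l\in L$ we have $\bar y+\eta l\in F_V$ for all small $\eta>0$.

Since $\bar y-\#\pi_0\in L$, equation (3) gives $l_r:=\bar y-y_r-\#b\in L$. For $0<\varepsilon<1$ and every $r\in P$,

$$\bar y-\varepsilon\,\#b=\varepsilon\,y_r+(1-\varepsilon)\Big(\bar y+\frac{\varepsilon}{1-\varepsilon}\,l_r\Big).$$

Choose $\varepsilon$ so small that the vector in parentheses lies in $F_V\subseteq F_{V\setminus\{r\}}$ for all $r\in P$. By convexity, the left side lies in every $F_{V\setminus\{r\}}$. Its cost is $2n+1-\varepsilon$. ∎

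*Proof of Theorem 2.* By Lemmas 1 and 3, we can choose $M$ such that $h(\{P\}\cup\mathrm{Sys}_2)\ge2n+1$, and $h(\{P\})\ge2n+1$ if $P$ is interesting. By Lemma 4 and admissibility, these values equal $h^*=2n+1$. Every pattern not containing $P$ is a subset of $V\setminus\{r\}$ for some $r\in P$. So the cheaper vector from Lemma 4 is feasible for all these patterns at once. ∎

## The Exact Criterion

We can now say which collections can stand in for $\mathrm{Sys}_k$.

**Theorem 3.** *Let $G$ be a causal graph, $k\ge2$, and $D$ any pattern collection. The following are equivalent.*

1. *Every essential pattern with at most $k$ variables is a subset of a pattern in $D$.*
2. *Every task with causal graph $G$ satisfies $h(D,Z)\ge h(\mathrm{Sys}_k)$, where $Z$ is the set of operators that are dead in some pattern of $\mathrm{Sys}_k$.*
3. *Every task with causal graph $G$ in which each operator occurs in a plan satisfies $h(D)\ge h(\mathrm{Sys}_k)$.*

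*If $D$ consists of the essential patterns with at most $k$ variables, then statements 2 and 3 hold with equality.*

*Proof.* Assume statement 1. We have $h(\mathrm{Sys}_k)=h(\mathrm{Sys}_k,Z)$. Starting from $\mathrm{Sys}_k$, repeatedly apply Proposition 1, or apply Theorem 1 to a pattern of size at least two with a loose variable. Each application replaces a pattern by proper subsets and preserves $h(\cdot,Z)$.

When the process ends, each non-empty pattern is essential or consists of one relevant non-goal variable $v$. In the latter case, it is a subset of the essential pattern $\{v,\mathit{par}(v)\}$. So each non-empty pattern is a subset of a pattern in $D$. The empty pattern imposes no constraint, and statement 2 follows.

Statement 2 implies statement 3, because $Z$ is empty in those tasks.

If statement 1 fails for an essential pattern $P$, take the task from Theorem 2. Its state space is strongly connected, so each operator occurs in a plan. It satisfies $h(D)<h^*=h(\mathrm{Sys}_k)$, so statement 3 fails.

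Finally, $D\subseteq\mathrm{Sys}_k$ implies $h(D,Z)\le h(\mathrm{Sys}_k,Z)=h(\mathrm{Sys}_k)$. ∎

Theorem 2 also delimits the two earlier criteria.

First, suppose every effect edge of $G$ is parallel to a precondition edge. Then connected patterns with at least two variables have no loose variables. For such graphs and patterns, the conjecture of Pommerening et al. (2021a) is true.

Second, the criterion of Pommerening, Röger, and Helmert (2013) for non-negative cost partitioning cannot be tightened on any causal graph. Every interesting pattern $P$ is essential. In the task from Theorem 2, the projection to $P$ alone is perfect in the initial state, while even general cost partitioning over all patterns not containing $P$ is not.

## Future Work

Corollary 1 gives a sufficient condition for a pattern with loose variables to reveal no new dead operators. An exact condition would extend the characterization to heuristics that do not treat dead operators separately.

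Our construction uses domains that grow with the causal graph, so more patterns might be removable when all variables are binary. We have also not measured how often loose variables occur in benchmark tasks. In a connected pattern with several variables, they require operators that assign several variables without a precondition on them.

## Conclusions

Disconnectedness and irrelevance are not the only reasons for a pattern to be redundant in general cost partitioning. Loose variables are a third one, and they yield a stricter test that is safe for all tasks. Once dead operators are excluded, these three reasons are complete for $\mathrm{Sys}_k$ with $k\ge2$. Pricing problems for the essential patterns then suffice, and any collection that fails to cover one of them loses heuristic value on some task with the same causal graph.

## References

Barral, H.; Cappart, Q.; Huguet, M.-J.; and Thiébaux, S. 2026. Learning Admissible Heuristics via Cost Partitioning. arXiv:2606.04597.

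Culberson, J. C.; and Schaeffer, J. 1998. Pattern Databases. *Computational Intelligence* 14(3): 318–334.

Edelkamp, S. 2001. Planning with Pattern Databases. In *Proc. ECP 2001*, 84–90.

Katz, M.; and Domshlak, C. 2010. Optimal admissible composition of abstraction heuristics. *Artificial Intelligence* 174(12–13): 767–798.

Pommerening, F.; Helmert, M.; Röger, G.; and Seipp, J. 2015. From Non-Negative to General Operator Cost Partitioning. In *Proc. AAAI 2015*, 3335–3341.

Pommerening, F.; Keller, T.; Halasi, V.; Seipp, J.; Sievers, S.; and Helmert, M. 2021a. Dantzig-Wolfe Decomposition for Cost Partitioning. In *Proc. ICAPS 2021*, 271–280.

Pommerening, F.; Keller, T.; Halasi, V.; Seipp, J.; Sievers, S.; and Helmert, M. 2021b. Dantzig-Wolfe Decomposition for Cost Partitioning: Technical Report. Technical Report CS-2021-001, University of Basel.

Pommerening, F.; Röger, G.; and Helmert, M. 2013. Getting the Most Out of Pattern Databases for Classical Planning. In *Proc. IJCAI 2013*, 2357–2364.
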